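# Sufficiently Scattered Factors for Polytopic Matrix Factorization: Nearly Optimal Size and Generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The identifiability guarantee for Polytopic Matrix Factorization (PMF) assumes that the latent vectors are sufficiently scattered: their convex hull must enclose the maximum volume inscribed ellipsoid of the polytope, subject to a tightness constraint. We ask how many latent vectors this requires. We show that if an $r$-dimensional polytope with $f$ facets has a sufficiently scattered factor, then it has one with at most $84\,rf\ln r$ columns, even when it has exponentially many vertices. The bound is optimal up to the logarithm, since for every $f\ge 2r$ some polytope requires $rf/4$ columns. The proof rests on an explicit distribution on the boundary of the polytope. Every hyperplane tangent to the ellipsoid, other than a facet hyperplane, cuts off probability exactly $1/f$ from this distribution. As a consequence, sufficiently scattered factors can be generated in randomized polynomial time. We also show that exponentially many columns can be necessary if the ellipsoid is inflated by any amount, or if the polytope is measured by its number of sparsity constraints instead of its number of facets.

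## I. Introduction

Structured matrix factorization aims to recover two factors from their product, using prior knowledge about where the columns of the right factor lie. In Polytopic Matrix Factorization (PMF), introduced by Tatli and Erdogan [1], these latent vectors belong to a known polytope $\mathcal P\subset\mathbb R^r$. Its shape encodes attributes such as sparsity and nonnegativity.

Recovery is possible only if the latent vectors reveal enough of this shape. Earlier results for the $\ell_\infty$ and $\ell_1$ balls assumed that every vertex occurs among them [2], [3]. Following work on nonnegative matrix factorization (NMF) [4], the article [1] replaced this assumption with *sufficient scattering*. The convex hull of the latent vectors must contain the maximum volume inscribed ellipsoid (MVIE) of $\mathcal P$, and its boundary may touch the MVIE only where the boundary of $\mathcal P$ does.

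Vertex inclusion is expensive because a polytope with $f$ facets can have exponentially many vertices. Sufficient scattering is weaker, but it is not obviously cheaper. The convex hull still has to fit between two bodies that touch each other on every facet. This leads to our question: *How many latent vectors does sufficient scattering require?* We show that the worst-case answer is $rf$, up to a factor of order $\log r$.

The same difficulty appears in [1] in computational form. The exact sample generator in its Section VI-A uses a polyhedral representation conversion, which becomes impractical in high dimensions. Its Section VI-B therefore uses a generator without a guarantee. Testing the output afterwards is also difficult: even for NMF, the condition is checked by global nonconvex optimization [5]. Later work has studied the symmetry restriction on $\mathcal P$ [6], constraints on both factors [7], and the case of the cube [8]. To our knowledge, no size bound polynomial in $r$ and $f$ has been published for general polytopes.

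Geometrically, ours is a nested polytope problem [9] whose inner body is an ellipsoid. Three lines of work are close to it.

- Clarkson [10] approximates the smallest polytope nested between two polytopes, without bounding its size.
- Sparse approximations of convex bodies [11], [12] allow a dilation, for which our problem leaves no room.
- Bern, Eppstein and Gilbert [13] obtain Delaunay triangulations of linear size by adding points, with constants exponential in the dimension. Our separate treatment of clustered points follows their approach.

Our main tool extends an observation of Steinitz [14], stated in all dimensions by Grünbaum and Jucovič [15] (see also [16]). In a polytope circumscribed about a sphere, the common ridge of two facets subtends equal solid angles at their two contact points. They used this fact to rule out combinatorial types. We apply it to an arbitrary extra tangent hyperplane and prove a version that holds for a whole spherical cap. We then use Rogers' method of covering at random and repairing what is missed [17].

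The contributions are as follows.

- We give a distribution on $\mathcal P$ from which every non-facet tangent hyperplane of the MVIE cuts off probability exactly $1/f$.
- We prove that $O(rf\log r)$ columns always suffice, and that order $rf$ can be necessary.
- We give a polynomial-time generator with a probabilistic guarantee.
- We show by examples that two natural strengthenings are false.

Section II reformulates sufficient scattering as a covering problem. Section III treats the four special polytopes of [1], and Section IV treats general polytopes. Section V gives the generator, Section VI contains the examples, and Section VII concludes. Throughout, $r\ge3$ and $\mathcal P$ is full dimensional.

**Table I. Notation**

| Notation | Meaning |
|---|---|
| $\mathcal B_p$ | unit $\ell_p$ ball in $\mathbb R^r$ |
| $\mathbb S$ | unit Euclidean sphere in $\mathbb R^r$ |
| $d(x,y)$ | angle between $x,y\in\mathbb S$ |
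| $D(x,\omega)$ | open cap $\{y\in\mathbb S: d(x,y)<\omega\}$ |
| $T_x$ | unit vectors orthogonal to $x$ |
| $\mathcal K^{*,g}$ | polar $\{x:\langle x,y-g\rangle\le1\ \ \forall y\in\mathcal K\}$, written $\mathcal K^*$ if $g=0$ |
| $\mathrm{conv}(S)$ | convex hull of the columns of $S$ |
| $e_k$, $\mathbf 1$ | standard basis vector, all-ones vector |

## II. The Sample Size Problem

### A. PMF and Sufficient Scattering

The PMF model is $Y=H_gS_g$, where $H_g$ has full column rank $r$ and the columns of $S_g$ lie in $\mathcal P$. The Det-Max criterion maximizes $\det(SS^T)$ over all factorizations $Y=HS$ with the columns of $S$ in $\mathcal P$. Write the MVIE as $\mathcal E_{\mathcal P}=C\mathcal B_2+g$.

**Definition II.1** ([1]). A matrix $S\in\mathbb R^{r\times N}$ is a *sufficiently scattered factor* for $\mathcal P$ if

- (PMF.SS.i) $\mathcal P\supseteq\mathrm{conv}(S)\supset\mathcal E_{\mathcal P}$, and
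- (PMF.SS.ii) $\mathrm{conv}(S)^{*,g}\cap\mathrm{bd}(\mathcal E_{\mathcal P}^{*,g})=\mathrm{ext}(\mathcal P^{*,g})$.

We call $\mathcal P$ *identifiable* if all its linear symmetries are signed permutations. For such a polytope, Det-Max recovers every sufficiently scattered $S_g$ up to a signed permutation [1, Theorem 6].

**Definition II.2.** The *scattering number* $\sigma(\mathcal P)$ is the smallest number of columns of a sufficiently scattered factor for $\mathcal P$. The number $\sigma_2(\mathcal P)$ is defined in the same way, with each column required to lie on at most two facets.

The factors counted by $\sigma_2$ contain no vertex of $\mathcal P$, and $\sigma\le\sigma_2$.

### B. A Covering Formulation

Both conditions are preserved when an invertible affine map is applied to $\mathcal P$ and $S$. We can therefore apply $s\mapsto C^{-1}(s-g)$ and assume $\mathcal E_{\mathcal P}=\mathcal B_2$. Then

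$$\mathcal P=\{s:\langle u_i,s\rangle\le1,\ i=1,\dots,f\},\tag{1}$$

with one inequality for each facet $F_i$. The set $U=\{u_1,\dots,u_f\}$ equals $\mathrm{ext}(\mathcal P^*)$.

We call $\mathcal P$ *tangential* if every facet touches the MVIE, that is, if $U\subset\mathbb S$. In that case $u_i$ is the *contact point* of $F_i$. To recognize examples we use John's theorem [18]: the polytope (1) with $U\subset\mathbb S$ has MVIE $\mathcal B_2$ if there are weights $c_i\ge0$ with $\sum c_iu_i=0$ and $\sum c_iu_iu_i^T=I$.

A point $s$ *covers* $x\in\mathbb S$ if $\langle s,x\rangle>1$. It covers a set if it covers each point of that set.

**Lemma 1.** *A matrix $S$ with columns in $\mathcal P$ is sufficiently scattered if and only if $\mathcal P$ is tangential and every $x\in\mathbb S\setminus U$ is covered by some column.*

*Proof.* Condition (PMF.SS.ii) reads $\mathrm{conv}(S)^*\cap\mathbb S=U$. We always have $U\subset\mathrm{conv}(S)^*$, so this equality holds exactly under the two stated conditions. Under these conditions, the support function of $\mathrm{conv}(S)$ exceeds $1$ on a dense subset of $\mathbb S$. It is then at least $1$ on all of $\mathbb S$, which gives (PMF.SS.i). ∎

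If $\mathcal P$ is tangential, then $\mathcal P^*=\mathrm{conv}(U)$ meets $\mathbb S$ exactly in $U$, so the vertex matrix is sufficiently scattered. Thus *sufficiently scattered factors exist precisely for tangential polytopes*. This restriction is implicit in [1], and it is needed where Appendix C of [1] takes the vertex matrix to be sufficiently scattered.

For $s\in\mathcal P$, the points covered by $s$ form an open cap that avoids $U$. Our task is therefore to cover $\mathbb S\setminus U$ with few such caps.

### C. A Counting Bound

The next lemma is the PMF analogue of the count of zeros in a sufficiently scattered NMF factor [4].

**Lemma 2.** *Every facet contains at least $r$ columns of any sufficiently scattered factor.*

*Proof.* Fix $\theta\in T_{u_i}$ and put $x_\varepsilon=\cos\varepsilon\,u_i+\sin\varepsilon\,\theta$. For small $\varepsilon>0$ we have $x_\varepsilon\notin U$. A fixed $s\in\mathcal P$ fails to cover $x_\varepsilon$ for all small $\varepsilon>0$ unless

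$$s\in F_i\quad\text{and}\quad\langle s,\theta\rangle>0.\tag{2}$$

By Lemma 1, some column satisfies (2) for each $\theta$. Hence the projections onto $u_i^\perp$ of the columns in $F_i$ positively span this $(r-1)$-dimensional space. That requires at least $r$ vectors. ∎

## III. Special PMF Cases

The four special polytopes of [1] are $\mathcal B_\infty$, $\mathcal B_1$, and their nonnegative parts $\mathcal B_{\infty,+}$, $\mathcal B_{1,+}$. All four are tangential, and they can be handled directly.

**Theorem 1.** *We have*

$$2r\le\sigma(\mathcal B_\infty)=\sigma(\mathcal B_{\infty,+})<6r,\qquad \sigma(\mathcal B_1)=2r,\qquad \sigma(\mathcal B_{1,+})=r+1.$$

*Proof.* **The antisparse cases.** The two cubes are affinely equivalent, so consider $\mathcal B_\infty$. A point lies on at most $r$ of its $2r$ facets, so Lemma 2 gives $N\ge2r$.

Let $m<2r$ be the smallest power of two with $m\ge r$. Let $W$ consist of $r$ rows of the Sylvester–Hadamard matrix of order $m$. Then $WW^T=mI$, and the first column of $W$ is $\mathbf 1$. Set

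$$S=[\,W,\ -W,\ \mathbf 1\mathbf 1^T-2I,\ 2I-\mathbf 1\mathbf 1^T\,].$$

Suppose that no column covers $x\in\mathbb S$. The $m$ entries of $W^Tx$ lie in $[-1,1]$ and their squares sum to $m$, so $|\mathbf 1^Tx|=1$. Replacing $x$ by $-x$ if necessary, assume $\mathbf 1^Tx=1$. The third block gives $1-2x_k\le1$ for every $k$, so $x\ge0$. Hence $\|x\|_1=\|x\|_2$, and $x$ is a standard basis vector. By Lemma 1, $S$ is sufficiently scattered. It has $2m+2r<6r$ columns.

**The sparse cases.** The vertex matrices give the upper bounds. A point of $\mathcal B_1$ lies on at most $2^{r-1}$ of its $2^r$ facets, so Lemma 2 gives $N\ge2r$. For $\mathcal B_{1,+}$, a full-dimensional convex hull needs $r+1$ points. ∎

## IV. General Polytopes

The construction for the cube depends on its symmetry. We now replace symmetry with a suitable random choice.

### A. The Ridge Distribution

Let $\mathcal P$ be any bounded set of the form (1), where the $u_i$ are distinct unit vectors. By boundedness, every open hemisphere meets $U$. Hence

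$$\delta(x):=\min_i d(x,u_i)<\pi/2\qquad\text{for all }x\in\mathbb S.$$

For $\theta\in T_{u_i}$, the ray from $u_i$ in direction $\theta$ runs inside $F_i$ and leaves $\mathcal P$ at the point

$$s_i(\theta)=u_i+\tau_i(\theta)\,\theta,\qquad \tau_i(\theta)=\min_{j:\,\langle u_j,\theta\rangle>0}\frac{1-\langle u_j,u_i\rangle}{\langle u_j,\theta\rangle}.\tag{3}$$

**Definition IV.1.** The *ridge distribution* $\nu$ is the law of $s_i(\theta)$, where $i$ is uniform on $\{1,\dots,f\}$ and $\theta$ is uniform on $T_{u_i}$.

A sample from $\nu$ almost surely lies on exactly two facets. Indeed, a tie between $j$ and $k$ in (3) forces $\theta\perp\tilde u_j-\tilde u_k$, where

$$\tilde u_j=\frac{u_j-\langle u_j,u_i\rangle u_i}{1-\langle u_j,u_i\rangle}\in u_i^\perp .$$

These vectors are the stereographic images of the $u_j$ from $u_i$, so they are distinct.

**Theorem 2.** *Let $s\sim\nu$, let $x\in\mathbb S\setminus U$, and put $\delta=\delta(x)$. Then*

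$$\Pr(s\text{ covers }x)=\frac1f.\tag{4}$$

*Moreover, for $0<\omega<\delta$,*

$$\Pr\big(s\text{ covers }D(x,\omega)\big)\ \ge\ \frac1f\left(\frac{\delta-\omega}{\delta+\omega}\right)^{r-2}.\tag{5}$$

*Proof.* Let $\mu$ be the $(r-2)$-dimensional Hausdorff outer measure, normalized so that each sphere $T_y$ has measure one. Put $\kappa=(\delta-\omega)/(\delta+\omega)$. We proceed in four steps.

**The first step:** *Each direction at $x$ leads to a sample that covers $D(x,\omega)$.*

For $\eta\in T_x$, let $c(t)=\cos t\,x+\sin t\,\eta$. The continuous function $\delta(c(t))-t-\omega$ is positive at $t=0$ and negative at $t=\pi/2-\omega$. Let $t$ be its first positive zero, and put $c=c(t)$ and $R=t+\omega$. Then $R=\delta(c)\in(0,\pi/2)$.

Let $A_i$ be the set of $\eta$ for which $d(c,u_i)=R$. The sets $A_i$ cover $T_x$. For $\eta\in A_i$ there is a unique $\theta=\Phi_i(\eta)\in T_{u_i}$ with

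$$c=\cos t\,x+\sin t\,\eta=\cos R\,u_i+\sin R\,\theta.\tag{6}$$

The point $z=c/\cos R=u_i+\tan R\,\theta$ covers exactly the cap $D(c,R)$. This cap avoids $U$, so $z\in\mathcal P$, and therefore $\tan R\le\tau_i(\theta)$.

If $z$ covers $y\in\mathbb S$, then $\langle\theta,y\rangle>0$, because $\langle u_i,y\rangle\le1$. Thus $s_i(\theta)$ covers $y$ too. The triangle inequality gives $D(x,\omega)\subseteq D(c,R)$, so $s_i(\theta)$ covers $D(x,\omega)$.

**The second step:** *The map $\Phi_i$ multiplies distances by at least $\kappa$.*

Take $\eta,\eta'\in A_i$, with associated quantities $(t,R,c,\theta)$ and $(t',R',c',\theta')$. The two expressions in (6) give

$$\begin{aligned}\langle c,c'\rangle&=\cos(t-t')-\tfrac12\sin t\sin t'\,\|\eta-\eta'\|_2^2\\&=\cos(R-R')-\tfrac12\sin R\sin R'\,\|\theta-\theta'\|_2^2.\end{aligned}$$

Since $R-R'=t-t'$, we obtain

$$\sin R\sin R'\,\|\theta-\theta'\|_2^2=\sin t\sin t'\,\|\eta-\eta'\|_2^2.\tag{7}$$

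Next, $\delta\le d(x,u_i)\le t+R=2t+\omega$, so $t\ge(\delta-\omega)/2$. By the concavity of the sine,

$$\frac{\sin t}{\sin R}\ge\frac{t}{t+\omega}\ge\kappa.$$

The same bound holds for $t'$ and $R'$. Hence (7) gives $\|\theta-\theta'\|_2\ge\kappa\|\eta-\eta'\|_2$.

**The third step:** *Summing over the facets proves (5).*

The inverse of $\Phi_i$ is Lipschitz with constant $1/\kappa$, so $\mu(\Phi_i(A_i))\ge\kappa^{r-2}\mu(A_i)$. By the first step,

$$\Pr\big(s\text{ covers }D(x,\omega)\big)\ge\frac1f\sum_i\mu(\Phi_i(A_i))\ge\frac{\kappa^{r-2}}f\sum_i\mu(A_i)\ge\frac{\kappa^{r-2}}f.$$

Letting $\omega\to0$ also shows that the probability in (4) is at least $1/f$.

**The fourth step:** *Reversing the construction gives equality in (4).*

Let $B_i$ be the set of $\theta\in T_{u_i}$ for which $s_i(\theta)$ covers $x$. For such a $\theta$, there is a unique point $z=u_i+\tan R\,\theta$ strictly between $u_i$ and $s_i(\theta)$ with $\langle z,x\rangle=1$. This point lies on $F_i$ and on no other facet. Since $\|z\|_2=1/\cos R$, we can also write $z=x+\tan R\,\eta$ with $\eta\in T_x$.

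Now (6) and (7) hold with $t=R$, so the map $\theta\mapsto\eta$ is an isometry on $B_i$. The images of different $B_i$ are disjoint. Indeed, $x$ is an interior point of $\mathcal P$, so $\eta$ determines the exit point $z$, which determines $i$. The images are measurable, being isometric images of open sets. Therefore $\sum_i\mu(B_i)\le1$, which completes the proof. ∎

The constant $1/f$ is optimal for every such $\mathcal P$, among distributions whose samples lie on at most two facets. Under any such distribution, some facet $F_i$ has probability at most $2/f$. For one of any two opposite directions $\pm\theta$, the event (2) then has probability at most $1/f$. By Fatou's lemma, the upper limit as $\varepsilon\to0$ of the probability of covering $x_\varepsilon$ is at most $1/f$.

Identity (4) already gives a guarantee for independent latent vectors.

**Corollary 1.** *Let $\mathcal P$ be tangential and $0<p<1$. A matrix of $N$ independent samples from $\nu$ is sufficiently scattered with probability at least $1-p$, provided that*

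$$N\ge\max\{8f\log_2(2/p),\ 16(r+1)f\log_2(26f)\}.$$

*Proof.* We use the $\varepsilon$-net theorem of [19] for open half-spaces, which have VC dimension $r+1$. It states that if

$$N\ge\max\Big\{\frac4\varepsilon\log_2\frac2p,\ \frac{8(r+1)}\varepsilon\log_2\frac{13}\varepsilon\Big\},$$

then, with probability at least $1-p$, the sample meets every open half-space of probability greater than $\varepsilon$. Take $\varepsilon=1/(2f)$ and apply (4) and Lemma 1. ∎

### B. The Order of the Scattering Number

Inequality (5) lets us replace $\log f$ by $\log r$, so that the bound becomes linear in the number of facets.

**Theorem 3.** *Every tangential polytope $\mathcal P\subset\mathbb R^r$ with $f$ facets satisfies*

$$\tfrac12\,rf\ \le\ \sigma_2(\mathcal P)\ \le\ 84\,rf\ln r.$$

*In particular, $\sigma(\mathcal P)\le84\,rf\ln r$.*

The lower bound follows from Lemma 2. The upper bound is proved in Appendix B.

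Theorem 1 shows that columns lying on many facets can reduce the size for particular polytopes. In the worst case they do not.

**Theorem 4.** *For every $f\ge r+2$, there is an identifiable tangential polytope $\mathcal P\subset\mathbb R^r$ with $f$ facets such that*

$$\sigma(\mathcal P)\ge\tfrac12\,r(f-r+1).$$

*Proof.* Put $m=f-r+1\ge3$. Let $\mathcal P$ be the product of a regular $m$-gon and a regular $(r-2)$-dimensional simplex, each circumscribed about a unit ball. It has $m+r-1=f$ facets. The contact points of each factor satisfy John's condition in their own subspace, so together they satisfy it in $\mathbb R^r$. Thus $\mathcal P$ is tangential.

By Lemma 2, each of the $m$ facets coming from the polygon contains at least $r$ columns. A column lies on at most two of these facets, so $N\ge rm/2$.

Finally, $\mathcal P$ has finitely many affine symmetries. Translate it so that no nontrivial symmetry fixes the origin. The translate is identifiable and has the same scattering number. ∎

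For $f\ge2r$, the largest scattering number of a tangential polytope with $f$ facets therefore lies between $rf/4$ and $84\,rf\ln r$.

The upper bound never uses the maximality of the ellipsoid. This gives a statement about all polytopes, also proved in Appendix B.

**Corollary 2.** *Let $\mathcal E$ be any full-dimensional ellipsoid inside a polytope $\mathcal P\subset\mathbb R^r$ with $f$ facets. There is a polytope $\mathcal K$ with at most $84\,rf\ln r$ vertices such that*

$$\mathcal E\subset\mathcal K\subseteq\mathcal P\qquad\text{and}\qquad\mathcal E\cap\mathrm{bd}(\mathcal K)=\mathcal E\cap\mathrm{bd}(\mathcal P).$$

## V. Algorithm

Inequality (5) is effective for caps of radius about $\delta(x)/r$. These caps shrink near the contact points, so infinitely many would be needed to cover $\mathbb S\setminus U$. We cover the regions responsible for this with deterministic columns.

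Call a nonempty proper subset $Z\subset U$ a *cluster* if

$$\mathrm{diam}(Z)<d(Z,U\setminus Z)$$

in the angular metric. Every singleton is a cluster. For each cluster, fix a point $v_Z\in Z$ and put

$$a_Z=\mathrm{diam}(Z),\qquad b_Z=\min\{\pi/2,\ d(Z,U\setminus Z)\}.$$

If $a_Z<b_Z$, let $\alpha=\tan(a_Z/2)$ and $\beta=\tan(b_Z/2)$. The $2(r-1)$ *cluster columns* of $Z$ are

$$w_\theta=\frac{(1-\alpha\beta)\,v_Z+(\alpha+\beta)\,\theta}{1+\alpha\beta},\tag{8}$$

where $\theta$ runs through an orthonormal basis of $v_Z^\perp$ and its negatives.

> **Algorithm 1. Generation of a sufficiently scattered factor**
>
> **Input:** the facet inequalities of a tangential polytope, its MVIE parameters $(C,g)$, and $p\in(0,1)$.
>
> 1. Apply $s\mapsto C^{-1}(s-g)$ and write the polytope in the form (1).
> 2. Form the columns (8) for every cluster with $a_Z<b_Z$.
> 3. Append $n=\lceil 8f(10\,r\ln r+\ln(f/p))\rceil$ independent samples from $\nu$, computed by (3).
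> 4. Apply $s\mapsto Cs+g$ to every column.
>
> **Output:** the resulting matrix $S$.

**Theorem 5.** *The output of Algorithm 1 has at most $n+4(r-1)f$ columns and is sufficiently scattered with probability at least $1-p$.*

The proof is in Appendix B. Each random column costs $O(rf)$ operations. Each cluster consists of the $k$ contact points nearest to one of its members, for some $k$, so there are at most $f^2$ candidates to test. Given the MVIE, the algorithm therefore uses a number of real operations polynomial in $r$, $f$ and $\log(1/p)$.

## VI. Examples

### A. A Polytope with Many Vertices

Let $r=2k$ and $f>r$. For $t_j=2\pi j/f$, take

$$u_j=k^{-1/2}(\cos t_j,\sin t_j,\dots,\cos kt_j,\sin kt_j).$$

Then $\sum u_j=0$ and $\sum u_ju_j^T=(f/r)I$, so the polytope (1) is tangential. It is the polar of a cyclic polytope and has $\frac f{f-k}\binom{f-k}k$ vertices [20]. For $r=20$ and $f=100$, vertex inclusion needs more than $6\times10^{12}$ latent vectors. By Theorem 3, fewer than $6\times10^5$ suffice for sufficient scattering.

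### B. A Polytope with Local Features

The polytopes with local features in [1] are specified by $\ell_1$ constraints on subvectors. One might hope to replace $f$ in Theorem 3 by the number of these constraints. This fails for

$$\mathcal P=\Big\{s:\ \sum_{k\ne j}|s_k|\le1,\ \ j=1,\dots,r\Big\}.$$

**Proposition 1.** *This polytope is tangential and identifiable, and $2^r\le\sigma(\mathcal P)\le2^r+2r$.*

*Proof.* The facet normals have one zero entry and $r-1$ entries $\pm1$. They are invariant under signed permutations. By John's theorem, the MVIE is $\mathcal B_2/\sqrt{r-1}$, and it touches every facet.

For $s\in\mathcal P$, let $m=\min_k|s_k|$ and let $q\in\{\pm1\}^r$ be a sign vector of $s$. Then

$$s=(r-1)m\cdot\frac q{r-1}+\sum_k(|s_k|-m)\,q_ke_k,$$

and the nonnegative coefficients sum to $\|s\|_1-m\le1$. Thus $\mathcal P$ is the convex hull of the $2r$ points $\pm e_k$ and the $2^r$ points $q/(r-1)$. This gives the upper bound.

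It also shows that the $\pm e_k$ are the only points of $\mathcal P$ of maximal Euclidean norm. A linear symmetry preserves the MVIE, so it is orthogonal and permutes these points. Hence $\mathcal P$ is identifiable.

For each sign vector $q$, condition (PMF.SS.i) requires a column $s$ with $\langle s,q\rangle\ge\sqrt{r/(r-1)}>1$. If $q_js_j\le0$ for some $j$, then $\langle s,q\rangle\le\sum_{k\ne j}|s_k|\le1$. Therefore each of the $2^r$ open orthants contains a column. ∎

### C. The Inflated MVIE

The second generator in [1] projects samples from an inflated MVIE onto $\mathcal P$. This suggests the stronger requirement $\mathrm{conv}(S)\supseteq\mathcal P\cap\rho\mathcal B_2$ with $\rho>1$. No polynomial bound holds for it.

**Proposition 2.** *For every $\rho>1$, there is a tangential polytope with MVIE $\mathcal B_2$ and $4r-2$ facets for which $\mathcal P\cap\rho\mathcal B_2\subseteq\mathrm{conv}(S)\subseteq\mathcal P$ requires at least $2^{r-1}$ columns.*

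*Proof.* To the contact points $\pm e_k$ of the cube, add $\cos\varphi\,e_r\pm\sin\varphi\,e_k$ for $k<r$, where $0<\varphi<\pi/2$. The resulting polytope lies between $\mathcal B_2$ and $\mathcal B_\infty$, so its MVIE is $\mathcal B_2$. Its facet at $e_r$ is

$$\{s:\ s_r=1,\ |s_k|\le\tan(\varphi/2)\text{ for }k<r\}.$$

For small $\varphi$, all $2^{r-1}$ vertices of this facet lie in $\rho\mathcal B_2$. They are vertices of $\mathcal P$, so each must be a column of $S$. ∎

## VII. Conclusion

Whenever sufficient scattering is possible, it can be achieved with $O(rf\log r)$ latent vectors, none of which is a vertex. Order $rf$ is necessary in the worst case. We have not determined whether the factor $\log r$ can be removed. These bounds concern the scattering condition itself. Since the condition is only sufficient, the lower bounds do not exclude Det-Max identifiability from fewer vectors.

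## Appendix A. Covering Lemmas

We use the setting of Section IV-A, and put $K=2\sqrt r$ and $L=4K$. The *annulus* of a cluster $Z$ is

$$\mathcal A_Z=\{x\in\mathbb S:\ Ka_Z<d(x,v_Z)\le b_Z/K\}.$$

It is empty unless $a_Z<b_Z$.

**Lemma 3.** *There are at most $4(r-1)f$ cluster columns. Each belongs to $\mathcal P$ and lies on at most two facets. Every point of every annulus is covered by one of them.*

*Proof.* Suppose two clusters $Z,Z'$ share a point $v$, and that $y\in Z\setminus Z'$ and $y'\in Z'\setminus Z$. Then

$$d(v,y)\le\mathrm{diam}(Z)<d(v,y')\le\mathrm{diam}(Z')<d(v,y),$$

which is impossible. Any two clusters are therefore nested or disjoint. Hence there are at most $2f$ clusters, which gives the count.

Fix a cluster with $a_Z<b_Z$ and drop the subscript $Z$. Write a point $y\in\mathbb S\setminus\{-v\}$ as $y=\cos t\,v+\sin t\,\eta$, with $\eta\in T_v$ and $0\le t<\pi$. Put $\xi=\tan(t/2)$. The half-angle formulas give

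$$\langle w_\theta,y\rangle-1=\frac{2Q}{(1+\alpha\beta)(1+\xi^2)},$$

where

$$\begin{aligned}Q&=\xi(\alpha+\beta)\langle\theta,\eta\rangle-\xi^2-\alpha\beta\\&=-(\xi-\alpha)(\xi-\beta)-\xi(\alpha+\beta)(1-\langle\theta,\eta\rangle).\end{aligned}$$

If $y$ is a contact point, then $t\le a$ or $t\ge b$, so $Q\le0$. Equality requires $\xi\in\{\alpha,\beta\}$, together with $\eta=\theta$ or $\xi=0$. At most two points satisfy this. Also $\langle w_\theta,-v\rangle<1$. Thus $w_\theta\in\mathcal P$, and it lies on at most two facets.

Now let $y\in\mathcal A_Z$. By the convexity of the tangent, $K\alpha<\xi\le\beta/K$. One of the chosen directions satisfies $\langle\theta,\eta\rangle\ge1/\sqrt r=2/K$. For this direction,

$$Q\ge\xi\Big(\frac\beta K-\xi\Big)+\beta\Big(\frac\xi K-\alpha\Big)>0,$$

so $w_\theta$ covers $y$. ∎

**Lemma 4.** *The points of $\mathbb S\setminus U$ that lie in no annulus are contained in a union of at most $f\,r^{10r}$ caps $D(x,\omega)$, each with $0<\omega\le\delta(x)/r$.*

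*Proof.* Relabel the contact points in farthest-first order [21]. That is, $u_1$ is arbitrary, and $u_j$ maximizes the distance to $\{u_1,\dots,u_{j-1}\}$. Call this distance $\lambda_j$, and put $\lambda_1=\pi$ and $\lambda_{f+1}=0$. Then:

- the sequence $\lambda_j$ is nonincreasing;
- every contact point is within $\lambda_{m+1}$ of $\{u_1,\dots,u_m\}$;
- $d(u_k,u_l)\ge\lambda_{\max(k,l)}$ for $k\ne l$.

For $j=1,\dots,f$, define

$$G_j=\{x\in\mathbb S:\ d(x,u_j)\le2L^2\lambda_j,\ \ \delta(x)\ge\lambda_j/L\}.$$

**The first step:** *Every $x\in\mathbb S\setminus U$ lies in some $G_j$ or in some annulus.*

Put $\delta=\delta(x)$. If $L\delta\ge\pi$, then $x\in G_1$. Assume from now on that $L\delta<\pi$.

Let $m$ be the largest index with $\lambda_m\ge\delta/L$. Every contact point is at distance less than $\delta/L$ from $\{u_1,\dots,u_m\}$. Applying this to a contact point nearest to $x$, we find $k\le m$ with $d(x,u_k)<\delta+\delta/L$.

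Suppose that $d(u_k,u_l)\le L\delta$ for some $l\le m$ with $l\ne k$. For $j=\max(k,l)$ we then have

$$\delta/L\le\lambda_j\le L\delta,\qquad d(x,u_j)\le(L+2)\delta\le2L^2\lambda_j.$$

Hence $x\in G_j$.

Otherwise, let $Z=\{u\in U:\ d(u,u_k)<\delta/L\}$. This is a proper subset of $U$, because the open hemisphere centered at $-u_k$ meets $U$. Each contact point outside $Z$ is within $\delta/L$ of some $u_l$ with $l\le m$ and $l\ne k$. Therefore

$$\mathrm{diam}(Z)\le2\delta/L,\qquad d(Z,U\setminus Z)\ge L\delta-2\delta/L\ge L\delta/2.$$

So $Z$ is a cluster. Since $L\delta<\pi$, we also have $b_Z\ge L\delta/2$. Using $L=4K$, we get

$$Ka_Z\le\delta/2<\delta\le d(x,v_Z)\le\delta+2\delta/L\le2\delta\le b_Z/K.$$

Hence $x\in\mathcal A_Z$.

**The second step:** *Each $G_j$ is contained in a union of at most $r^{10r}$ caps of the required kind.*

Put $\omega_j=\lambda_j/(Lr)$. Choose a maximal subset of $G_j$ with pairwise distances at least $\omega_j$. The open caps of radius $\omega_j$ about its points contain $G_j$ in their union. Each center $x$ satisfies $\omega_j\le\delta(x)/r$.

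The caps of radius $\omega_j/2$ about these points are disjoint, and they lie within distance $2L^2\lambda_j+\omega_j/2$ of $u_j$. Since $\sin t/t$ decreases on $(0,\pi)$, multiplying the radius of a cap by $\Lambda\ge1$ multiplies its area by at most $\Lambda^{r-1}$. The number of centers is therefore at most

$$(4L^3r+1)^{r-1}=(2048\,r^{5/2}+1)^{r-1}\le r^{10r},$$

where we used $r^7\ge3^7>2049$. ∎

## Appendix B. Proofs of Theorems 3 and 5 and Corollary 2

Let $\mathcal D$ be the family of caps from Lemma 4. By (5), a sample from $\nu$ covers any given member of $\mathcal D$ with probability at least

$$\frac1f\Big(\frac{r-1}{r+1}\Big)^{r-2}\ge\frac{e^{-2}}f>\frac1{8f}.$$

Draw $n$ independent samples, and let $X$ be the number of members of $\mathcal D$ that no single sample covers. Then

$$\mathbb E X\le f\,r^{10r}e^{-n/(8f)}.\tag{9}$$

By Lemmas 3 and 4, once every member of $\mathcal D$ is covered, adding the cluster columns covers all of $\mathbb S\setminus U$.

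*Proof of Theorem 5.* For the value of $n$ in Algorithm 1, inequality (9) gives $\Pr(X\ge1)\le p$. When $X=0$, the output is sufficiently scattered by Lemma 1. Lemma 3 gives the column count. ∎

*Proof of the upper bound in Theorem 3.* Take $n=\lceil80\,rf\ln r\rceil$, so that $\mathbb EX\le f$. Fix an outcome with $X\le f$ in which every sample lies on exactly two facets. For each of the $X$ remaining caps, add a point of $\mathcal P$ that covers it and lies on exactly two facets. Such points exist because they have positive $\nu$-probability. Finally, add the cluster columns.

The resulting columns cover $\mathbb S\setminus U$, and each lies on at most two facets. Their number is at most

$$80\,rf\ln r+1+f+4(r-1)f\ \le\ 84\,rf\ln r-f.\tag{10}$$

Lemma 1 completes the proof. ∎

*Proof of Corollary 2.* After an affine map, $\mathcal E=\mathcal B_2$ and

$$\mathcal P=\{s:\langle u_i,s\rangle\le h_i,\ i=1,\dots,f\},$$

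with distinct unit vectors $u_i$ and $h_i\ge1$. Apply the preceding construction to the smaller polytope (1). It gives points of $\mathcal P$, in number bounded by (10), that cover $\mathbb S\setminus U$.

For each $i$ with $h_i>1$, add the point $(1+\varepsilon)u_i$. It covers $u_i$, and it lies in $\mathcal P$ for small $\varepsilon>0$. Let $\mathcal K$ be the convex hull of all these points. It has at most $84\,rf\ln r$ vertices. Its support function is at least $1$ on $\mathbb S$, with equality exactly at those $u_i$ for which $h_i=1$. Thus $\mathcal B_2\subset\mathcal K\subseteq\mathcal P$, and the boundaries of $\mathcal K$ and $\mathcal P$ touch $\mathcal B_2$ at the same points. ∎
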